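# Welfare Guarantees from Preference Feedback: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the welfare guarantee of DO-PL, an algorithm in which no-regret agents jointly maximize an unknown submodular function from pairwise preferences. The existing analysis combines two telescoping arguments with two imported results: (i) a time-uniform confidence bound, and (ii) a curvature inequality. We give a short proof that imports neither. Its deterministic part compares one monotone function at two corners of a box, and its statistical part applies Markov's inequality to an averaged likelihood ratio. The proof yields the approximation factor $1/(1+\alpha)$, where $\alpha$ is the curvature, which is at least the original $\max\{1-\alpha,1/2\}$. We also show that the original statement tacitly treats its error term as nonnegative and can fail otherwise. Our inequality holds for either sign.

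## 1. Introduction

A planner who positions vehicles or sensors may be able to compare two outcomes without being able to score either one. Moreover, the number of joint allocations is often too large to search. Bergerault et al. [2] address both difficulties with DO-PL, which fits a welfare model to comparisons and lets independent learners optimize an optimistic version of it. Their main result [2, Theorem 4] bounds the average welfare from below by $\max\{1-\alpha,1/2\}$ times the optimum, minus a learning error.

A complete proof of this result is currently spread over several papers. The confidence bound comes from Schlaginhaufen et al. [12], who derive it from a PAC-Bayesian theorem of Lee et al. [9]. The curvature inequality comes from Sessa et al. [13]. The remaining argument uses diminishing returns for vector increments and telescopes twice over the agents. Appendix A compares our proof with these and with more recent alternatives.

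**Contributions** First, we prove the guarantee directly from its assumptions. We use submodularity only one coordinate at a time, as it is defined, and we need no maximal inequality or change-of-measure inequality. Second, both branches of the original bound follow from a single stronger inequality. Its factor $1/(1+\alpha)$ is the one established for known welfare functions [13, 15]. Finally, we identify a sign condition that the original statement needs, and give a counterexample without it.

## 2. Problem Setup

We use the model of [2]. There are $N$ agents with joint allocation set $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^N\subseteq\mathbb R^m_+$, so each of the $m$ coordinates belongs to one agent. We write $(b^i,a^{-i})$ for $a$ with the block of agent $i$ replaced by $b^i$. Inequalities between vectors are coordinatewise. The welfare function is $\gamma$, and $\mathrm{OPT}=\max_{a\in\mathcal A}\gamma(a)$.

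In round $t$, the allocation $a_t$ is compared with $a_{t-1}$, where $a_0\in\mathcal A$ is arbitrary. We set $y_t=1$ if $a_t$ is preferred and $y_t=-1$ otherwise.

**Assumption 1 (Bradley–Terry model)** *Given the past and $a_t$, the event $y_t=1$ has probability $\sigma(\gamma(a_t)-\gamma(a_{t-1}))$, where $\sigma(x)=1/(1+e^{-x})$.*

**Assumption 2 (Linearity)** *On $\mathcal A$, we have $\gamma(a)=\langle\theta^*,\phi(a)\rangle$. The features $\phi(a)\in\mathbb R^d$ satisfy $\|\phi(a)\|_2\le L$, and the unknown parameter satisfies $\|\theta^*\|_2\le B$.*

## 3. The DO-PL Algorithm

### 3.1. Welfare Estimation

Let $x_s=\phi(a_s)-\phi(a_{s-1})$. For $t\ge1$, the loss and the constrained maximum likelihood estimator are

$$\mathcal L_t(\theta)=-\sum_{s<t}\log\sigma\big(y_s\langle\theta,x_s\rangle\big),\qquad \hat\theta_t\in\arg\min_{\|\theta\|_2\le B}\mathcal L_t(\theta).$$

In particular, $\hat\theta_1$ is any point of norm at most $B$. For $\lambda>0$ and $\delta\in(0,1)$, define

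$$V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \sigma_t(a,\tilde a)=\|\phi(a)-\phi(\tilde a)\|_{V_t^{-1}},\qquad \kappa=\frac1{\sigma'(2BL)}\le4e^{2BL},$$

$$\beta_t(\delta)^2=2\kappa\left[\log\frac{t(t+1)}{\delta}+d+d\log\Big(1+\frac{2BLt}{d}\Big)\right]+4\lambda B^2. \tag{1}$$

The radius in [2] is specified only by its order, and (1) has that order.[^1] We prove the following in Appendix B.1.

**Lemma 1** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every $t\ge1$ and all $a,\tilde a\in\mathcal A$ satisfy*

$$\big|\langle\hat\theta_t-\theta^*,\phi(a)-\phi(\tilde a)\rangle\big|\le\beta_t(\delta)\,\sigma_t(a,\tilde a).$$

[^1]: Since $1+t\le(1+t/d)^d$, we have $\log(t(t+1))\le2d\log(1+t/d)$. Hence $\beta_t(\delta)^2=\mathcal O(\kappa[\log(1/\delta)+d\log(e+t/d)]+\lambda)$ for fixed $B$ and $L$. The proof of Theorem 4 applies unchanged to any other nondecreasing radius for which Lemma 1 holds.

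### 3.2. Optimistic Utilities and Regret

In round $t$, each agent $i$ selects $a_t^i$ with its own no-regret algorithm. All agents are then updated with the utility

$$U_t(a)=\langle\hat\theta_t,\phi(a)-\phi(a_{t-1})\rangle+\beta_t(\delta)\,\sigma_t(a,a_{t-1}),$$

and $y_t$ is added to the data. The regret of agent $i$ is

$$R^i(T)=\max_{b^i\in\mathcal A^i}\sum_{t=1}^T\big(U_t(b^i,a_t^{-i})-U_t(a_t)\big).$$

Our analysis does not depend on which algorithms the agents use.

## 4. Theoretical Guarantees

The theorem in [2] involves $\gamma$ outside $\mathcal A$. Its proof applies submodularity on $\mathcal A_{aug}=\{a+b:a,b\in\mathcal A\}$, and the curvature inequality it quotes is stated in [13] for boxes. We make the domain explicit by setting

$$\mathcal X=\{z\in\mathbb R^m_+ : z\le a+b\text{ for some }a,b\in\mathcal A\}.$$

**Assumption 3 (Submodularity)** *On $\mathcal X$, the function $\gamma$ has the following properties.*

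1. ***Monotonicity:*** *$\gamma(z)\le\gamma(z')$ whenever $z\le z'$.*
2. ***DR-submodularity:*** *$\gamma(z+ke^l)-\gamma(z)\ge\gamma(z'+ke^l)-\gamma(z')$ whenever $z\le z'$, $k\ge0$, $e^l$ is a coordinate unit vector, and $z'+ke^l\in\mathcal X$.*
3. ***Normalization:*** *$\gamma(0)=0$.*

**Definition 2 (Curvature [13])** *The curvature of $\gamma$ is*

$$\alpha=1-\inf_{z,l}\ \liminf_{h\downarrow0}\frac{\gamma(z+he^l)-\gamma(z)}{\gamma(he^l)}.$$

*The infimum runs over $z\in\mathcal X$ and $l\in[m]$ such that $z+he^l\in\mathcal X$ and $\gamma(he^l)>0$ for all small $h>0$. If there is no such pair, we set $\alpha=0$.*

Assumption 3 gives $\alpha\in[0,1]$. If $\mathcal A$ is down-closed, then $\mathcal X=\mathcal A_{aug}$ and $\alpha$ is the constant $\alpha(\mathcal A_{aug})$ of [2]. For other sets, such as finite ones, the limits defining $\alpha(\mathcal A_{aug})$ are understood in an ambient domain on which $\gamma$ is submodular, as in [13]. The ratio is nonincreasing in $z$, so then $\alpha\le\alpha(\mathcal A_{aug})$. Our bounds therefore also hold with $\alpha(\mathcal A_{aug})$ in place of $\alpha$.

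The only structural fact we need is the following smoothness inequality. It is implicit in [13, Section 4.2], and we give a direct proof in Appendix B.2.

**Proposition 3** *Under Assumption 3, all $a,b\in\mathcal A$ satisfy*

$$\sum_{i=1}^N\big(\gamma(b^i,a^{-i})-\gamma(a)\big)\ \ge\ \gamma(b)-(1+\alpha)\gamma(a).$$

Denote the average welfare and the error term of [2] by

$$W_T=\frac1T\sum_{t=1}^T\gamma(a_t),\qquad E_T=\sum_{i=1}^N\frac{R^i(T)}T+\frac{2N\beta_T(\delta)}T\sum_{t=1}^T\sigma_t(a_t,a_{t-1}).$$

**Theorem 4** *Run DO-PL under Assumptions 1, 2 and 3. With probability at least $1-\delta$, for every $T\ge1$,*

$$(1+\alpha)\,W_T\ \ge\ \mathrm{OPT}-E_T. \tag{2}$$

*On this event,*

$$W_T\ge(1-\alpha)\,\mathrm{OPT}-E_T\qquad\text{and}\qquad 2W_T\ge\mathrm{OPT}-E_T. \tag{3}$$

*In particular, whenever $E_T\ge0$ or $\alpha\le1/2$,*

$$W_T\ \ge\ \max\Big\{1-\alpha,\frac12\Big\}\,\mathrm{OPT}-E_T. \tag{4}$$

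*The same statements hold if each $R^i(T)$ is replaced by an upper bound.*

The proof is in Appendix B.3. Inequality (4) is [2, Theorem 4]. It holds with no further condition when the regrets are read as nonnegative quantities, such as their positive parts or the Exp3-IX bounds used in [2, Corollary 6].

The sign condition is not a cost of our method. The two inequalities in (3) are exactly those reached in [2, Equations (4) and (5)]. The final step there replaces $E_T/2$ by $E_T$, which requires $E_T\ge0$. External regret can be negative, and Appendix B.4 shows that (4) can then be false.

## 5. Conclusion

The welfare guarantee of DO-PL follows from one monotonicity argument and one first-moment estimate. The resulting inequality (2) is stronger than the original bound and remains valid under negative regret. It retains the original dependence on $\kappa$, and we have not optimized the constants in the confidence radius.

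## Appendix A. Related work

**Submodular Games** The factor $1/(1+\alpha)$ goes back to Conforti and Cornuéjols [6] for the greedy algorithm and to Vetta [15] for equilibria. Passing from a one-round inequality to no-regret play is Roughgarden's smoothness method [11]. Its combination with optimistic utilities is due to Sessa et al. [14] and, for preferences, to [2]. Appendix B.3 follows them.

The closest antecedent of Proposition 3 is the proof of [13, Theorem 1]. It uses two vector forms of diminishing returns (their Propositions 3 and 4), a vector curvature inequality (Proposition 5), and a telescoping sum over agents. Applying it to welfare maximization also requires the valid-utility property (Fact 1). Our auxiliary function encodes the same underlying comparisons, but checks them along a single coordinate. There, two of them are the definition of DR-submodularity and the third is a scalar estimate, so these intermediate results are not needed.

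**Confidence Sets from Likelihood Ratios** Lee et al. [9], on whom [12] relies, combine a mixture martingale, Ville's inequality and the Donsker–Varadhan formula. Clerico et al. [5] and Kirschner et al. [8] give streamlined frameworks that combine Ville's inequality with likelihood mixing or online regret bounds. The latter also discuss a union bound over a cover.

Our volume comparison is a variant of the one in [3, 7, 9], and we claim no novelty for it. We use it to bound the expected maximal likelihood ratio at a fixed time. That quantity is the classical Shtarkov sum, recently studied for logistic regression in [4]. A union bound over time then suffices, because its cost $\log(t(t+1))$ is absorbed by the dimension term. This increases the constant in the radius but not its order.

## Appendix B. Analysis

### B.1. Proof of Lemma 1

**Proof** Fix $t$ and let $\Lambda(\theta)=\exp(\mathcal L_t(\theta^*)-\mathcal L_t(\theta))$. This is a product of one likelihood ratio per round. Given everything before $y_s$ is drawn, the factor for round $s$ has mean $\sigma(\langle\theta,x_s\rangle)+\sigma(-\langle\theta,x_s\rangle)=1$. Hence $\mathbb E\,\Lambda(\theta)=1$ for each fixed $\theta\in\mathbb R^d$. Put $r=d/(2Lt)$, and let $M$ be the average of $\Lambda$ over the ball $\|\theta\|_2\le B+r$. By Tonelli's theorem, $\mathbb EM=1$.

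Let $Q=\sum_{s<t}\langle\hat\theta_t-\theta^*,x_s\rangle^2$. For every $\theta$ within distance $r$ of $\hat\theta_t$,

$$\mathcal L_t(\theta^*)\overset{(i)}{\ge}\mathcal L_t(\hat\theta_t)+\frac Q{2\kappa}\overset{(ii)}{\ge}\mathcal L_t(\theta)-d+\frac Q{2\kappa}.$$

Step (i) is Taylor's formula at $\hat\theta_t$. The linear term is nonnegative because $\hat\theta_t$ minimizes $\mathcal L_t$ over the ball of radius $B$, which contains $\theta^*$. At any $\xi$ in that ball, the Hessian is $\sum_{s<t}\sigma'(\langle\xi,x_s\rangle)x_sx_s^\top\succeq\kappa^{-1}\sum_{s<t}x_sx_s^\top$. Step (ii) holds because $\log\sigma$ is $1$-Lipschitz, so $\mathcal L_t$ is $2Lt$-Lipschitz on $\mathbb R^d$.

Thus $\Lambda\ge e^{Q/(2\kappa)-d}$ on a ball of radius $r$ inside the ball defining $M$. Comparing volumes gives

$$M\ \ge\ (1+B/r)^{-d}\,e^{Q/(2\kappa)-d}.$$

By Markov's inequality, $M\le t(t+1)/\delta$ except with probability at most $\delta/(t(t+1))$. When this bound holds, taking logarithms and using (1) yields

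$$\|\hat\theta_t-\theta^*\|_{V_t}^2\le Q+4\lambda B^2\le\beta_t(\delta)^2.$$

The exceptional probabilities sum to at most $\delta$ over $t\ge1$. The Cauchy–Schwarz inequality gives the claim. ■

### B.2. Proof of Proposition 3

**Proof** Let $S(z)=\sum_{i=1}^N\gamma(z^i,a^{-i})$. On the box $0\le u\le a$, $0\le v\le b$, define

$$H(u,v)=\underbrace{S(v)-\gamma(a+v)}_{(I)}+\underbrace{\gamma(u)-S(u)}_{(II)}+\underbrace{\gamma(b+u)-(1-\alpha)\gamma(u)}_{(III)}.$$

Every argument of $\gamma$ lies between $0$ and $a+b$, and hence in $\mathcal X$. The values at the two extreme corners are

$$H(a,b)=S(b)-N\gamma(a)+\alpha\gamma(a),\qquad H(0,0)=\gamma(b)-\gamma(a).$$

The proposition therefore says that $H(a,b)\ge H(0,0)$. It suffices to show that no term decreases when one coordinate $l$ of its argument is raised by $k>0$ within the box. Let $i$ be the agent who owns this coordinate. Only the $i$-th summand of $S$ changes.

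**Terms (I) and (II):** We have $(v^i,a^{-i})\le a+v$ and $u\le(u^i,a^{-i})$. By DR-submodularity, the lower point of each pair gains at least as much as the upper one. Hence neither term decreases.

**Term (III):** By monotonicity, we may assume $\gamma(u+ke^l)>\gamma(u)$. Fix $\rho\in(0,1)$ and put $z=b+u+\rho ke^l$. Cut the increase into $n\ge1/(1-\rho)$ steps of length $h=k/n$, so that $z+he^l\in\mathcal X$.

Starting from $u$, every step gains at most $\gamma(he^l)$, which is therefore positive. Starting from $b+u$, at least $\rho n$ steps begin at or below $z$. Each of these gains at least $\gamma(z+he^l)-\gamma(z)$, and the other gains are nonnegative. Consequently,

$$\frac{\gamma(b+u+ke^l)-\gamma(b+u)}{\gamma(u+ke^l)-\gamma(u)}\ \ge\ \rho\,\frac{\gamma(z+he^l)-\gamma(z)}{\gamma(he^l)}.$$

Let $n\to\infty$ and then $\rho\uparrow1$. By Definition 2, the left side is at least $1-\alpha$, so Term (III) does not decrease. ■

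### B.3. Proof of Theorem 4

**Proof** On the event of Lemma 1, all $t\ge1$ and $a\in\mathcal A$ satisfy

$$0\le U_t(a)-\big(\gamma(a)-\gamma(a_{t-1})\big)\le2\beta_t(\delta)\,\sigma_t(a,a_{t-1}). \tag{5}$$

For an optimal allocation $b$, we obtain

$$\begin{aligned}
\mathrm{OPT}-(1+\alpha)W_T
&\overset{(i)}{\le}\frac1T\sum_{i=1}^N\sum_{t=1}^T\big(\gamma(b^i,a_t^{-i})-\gamma(a_t)\big)\\
&\overset{(ii)}{\le}\frac1T\sum_{i=1}^N\sum_{t=1}^T\big(U_t(b^i,a_t^{-i})-U_t(a_t)+2\beta_t(\delta)\sigma_t(a_t,a_{t-1})\big)
\overset{(iii)}{\le}E_T.
\end{aligned}$$

Here (i) is Proposition 3. In (ii) we use the lower bound of (5) at $(b^i,a_t^{-i})$ and the upper bound at $a_t$. Step (iii) uses the definition of $R^i(T)$ and $\beta_t(\delta)\le\beta_T(\delta)$, and remains valid with any upper bound on $R^i(T)$.

This proves (2). Since $\alpha W_T\le\alpha\,\mathrm{OPT}$ and $\alpha W_T\le W_T$, both parts of (3) follow. If $\alpha\le1/2$, the first part is (4). If $\alpha>1/2$ and $E_T\ge0$, the second part implies (4). ■

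### B.4. Necessity of the sign condition

This example is not used in the proof. It shows that (4) can fail when $E_T<0$, even if every agent runs a no-regret algorithm.

**Instance** Three agents each cover one of three sites or stay idle. Thus $\mathcal A^i=\{0,e^1,e^2,e^3\}\subset\mathbb R^3$, and we take

$$\gamma(a)=\sum_{j=1}^3\min\{1,\ a^1_j+a^2_j+a^3_j\}.$$

Assumption 3 holds on all of $\mathbb R^9_+$. We have $\mathrm{OPT}=3$, and $\alpha=1$ because adding to a covered site gains nothing. Take $d=1$, $\phi=\gamma$, $\theta^*=B=1$, $L=3$, any $\lambda>0$, and $\delta<1/2$.

**Schedule** All agents stay idle when $t$ is a perfect square. In every other round, agent $i$ covers the site $j\equiv i+t\pmod 3$. In these other rounds, deviating to a fixed site loses one unit unless it is the scheduled site, and deviating to idleness always loses one unit. Measured with $\gamma$, each agent's regret is therefore $-2T/3+\mathcal O(\sqrt T)$.

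Every square $s\ge4$ has $x_s^2=9$. Hence $V_t=\Omega(\sqrt t)$ and $\sigma_t(a,\tilde a)=\mathcal O(t^{-1/4})$ uniformly in $a,\tilde a$, while $\beta_t(\delta)=\mathcal O(\sqrt{\log(e+t)})$. On the event of Lemma 1, (5) gives $R^i(T)=-2T/3+o(T)$, with a deterministic bound on the remainder. The statistical part of $E_T$ tends to zero, so $E_T\to-2$.

The right side of (4) thus tends to $7/2$, whereas $W_T\le3$. For every sufficiently large $T$, (4) fails with probability at least $1-\delta>\delta$.

**No-regret implementation** On the same event, the regrets under this schedule never exceed some deterministic constant $C$. Let each agent follow the schedule until its regret exceeds $C$, and then switch permanently to a standard no-regret algorithm. This rule adds at most $C$ plus one round's regret to that algorithm's regret, so it is itself no-regret. On the event above, no agent switches.

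The switching device is standard (see, e.g., [10]), and negative regret in games is studied in [1].
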